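\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eop}{\hspace*{2mm}$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\LARGE\sc The limits of a characterization of multinormality: summands of self-reciprocal distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent {\bf Abstract.}
A random vector with an everywhere finite moment generating function is centered normal if this function is the reciprocal of its characteristic function. We show that the local form of this identity has a very large set of solutions: a distribution is an independent summand of a solution near the origin if, and only if, it has an exponential moment. For a given summand, we determine the supremum of the radii of the balls on which the identity can hold. The answer is exact for univariate and for spherically symmetric laws. In general it is correct within a factor of three, and in dimension two or more this factor cannot be replaced by one. We also describe all summands that occur when the identity holds everywhere but the two transforms may belong to different laws.}

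\medskip
\noindent AMS classification numbers: 62E10, 60E10, 62H05.

\section{Introduction}\label{intro}

For a $d$-variate random vector $X$, write $\varphi_X(t)=\BE[\exp(\ii t^\top X)]$ for the characteristic function (CF) and $M_X(t)=\BE[\exp(t^\top X)]$ for the moment generating function (MGF). If $M_X$ is finite everywhere, then
\begin{equation}\label{volk}
\varphi_X(t)\,M_X(t)=1
\end{equation}
holds on $\RR^d$ only for centered normal laws. This is due to Volkmer \cite{vo} for $d=1$ and to Henze, Jim\'enez-Gamero and Meintanis \cite[Proposition 2.1]{hjm} for general $d$. The latter authors also allow a mean, which a shift removes, and they turn (\ref{volk}) into tests for multinormality; see also \cite[Section 2.3]{eh}.

The assumption on $M_X$ cannot simply be dropped. The CF $\cos t/\cosh t$, familiar from van Dantzig's problem \cite{lu68}, has the MGF $\cosh t/\cos t$ for $|t|<\pi/2$. We call $X$ a {\em local solution} if $M_X$ is finite and (\ref{volk}) holds in some neighborhood of the origin. The corresponding CFs are known as self-reciprocal.

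One may still hope that local solutions keep some of the rigidity of the normal law. A classical expression of that rigidity concerns summands. We say that $Y$ is a {\em summand} of $X$ if $X$ has the law of $Y+Z$ for some $Z$ independent of $Y$. By Cram\'er's theorem, all summands of a global solution of (\ref{volk}) are normal.

We prove that no such restriction survives for local solutions. Every law with an exponential moment is a summand of one. On the real line, the only obstacles to solving (\ref{volk}) on a prescribed compact interval $[-\rho,\rho]$ are divergence of $M_Y$ at or just beyond $\pm\rho$ and complex zeros of $M_Y$ in the square over that interval. In higher dimensions a further obstacle appears, which comes from the Hartogs phenomenon, but it costs at most a factor of three in the radius.

Section \ref{local} shows what remains true of the characterization and reviews earlier work. Section \ref{summ} contains the main results. Section \ref{two} treats a second weakening of (\ref{volk}), in which the CF and the MGF belong to different laws. Section \ref{concl} concludes, and the longer proofs are collected in Section \ref{app}.

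Normal laws may be degenerate. For $z=x+\ii y\in\CC^d$ we put $\|z\|^2=\|x\|^2+\|y\|^2$, with Euclidean norms, and $q(z)=z^\top z$. We use the sets
\[
V_\rho=\{z:\|\re z\|<\rho\},\qquad Q_\rho=\{z:\|\re z\|<\rho,\ \|\im z\|<\rho\}.
\]
The interior of $\{t:M_X(t)<\infty\}$ is a convex set $D_X$. The function $M_X(z)=\BE[\exp(z^\top X)]$ is holomorphic on $D_X+\ii\RR^d$, and $|M_X(z)|\le M_X(\re z)$. Logarithms of zero-free holomorphic functions with value $1$ at the origin are chosen to vanish there. The letter $C$ denotes constants that may change from line to line.

\section{Consequences of the local identity}\label{local}

Let $X$ be a local solution. The identity theorem gives $M_X(z)M_X(\ii z)=1$ for complex $z$ near $0$. Replacing $z$ by $\ii z$ yields $M_X(z)=M_X(-z)$, so $X$ is symmetric and $D_X=-D_X$. By the identity theorem again,
\begin{equation}\label{complex}
M_X(z)\,M_X(\ii z)=1,\qquad z\in D_X+\ii D_X.
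\end{equation}
Hence $K_X=\log M_X$ is holomorphic on $D_X+\ii D_X$, and $K_X(\ii z)=-K_X(z)$. Only the cumulants of orders $2,6,10,\ldots$ can be nonzero.

If $D_X$ contains a line, the corresponding projection of $X$ is normal by Volkmer's theorem. In fact, it splits off.

\begin{prop}\label{split}
Let $X$ be a local solution, and let $L$ be the largest linear subspace contained in $D_X$. Then $X=X'+X''$, where $X'$ and $X''$ are independent, $X'$ is centered normal, and $X''$ is a local solution with values in $L^\perp$.
\end{prop}

\noindent{\sc Proof.}
Write $K=K_X$, and let $\Sigma$ be the covariance matrix of $X$. Since $D_X$ is open and convex, $D_X+L=D_X$. Fix $v\in L$, so that $v^\top X$ is centered normal. For $z$ near $0$, the function $\zeta\mapsto K(z+\zeta v)$ is entire. By the Cauchy--Schwarz inequality, its real part is at most $K(2\re z)/2+v^\top\Sigma v\,(\re\zeta)^2$. It is therefore a quadratic polynomial,
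\[
K(z+\zeta v)=K(z)+b(z)\zeta+a(z)\zeta^2,
\]
where $b=\partial_vK$ and $a=\partial_v^2K/2$. From $K(\ii z)=-K(z)$ we get $a(\ii z)=a(z)$. Now use
\begin{equation}\label{ridge}
\re K(x+\ii y+\lambda v)\le K(x+\lambda v),\qquad\lambda\in\RR.
\end{equation}
Letting $\lambda\to\infty$ gives $\re a(x+\ii y)\le a(x)$. In particular, $a(x)=a(\ii x)\le a(0)$. Thus $\re a$ has a local maximum at $0$, and $a$ is constant. The quadratic terms in (\ref{ridge}) then cancel, and $\lambda\to\pm\infty$ gives $\re b(x+\ii y)=b(x)$. Expanding to second order in $y$ shows that the Hessian of $b$ vanishes. Hence $b(z)=v^\top\Sigma z$, and
\[
K(w+v)=K(w)+v^\top\Sigma w+\tfrac12v^\top\Sigma v,\qquad v\in L,\ w\in D_X.
\]
Since $\Sigma$ is positive semidefinite, $L$ has a complement $L'$ with $v^\top\Sigma w=0$ for $v\in L$, $w\in L'$. Let $\Pi$ be the projection onto $L$ along $L'$. Put $X'=\Pi^\top X$ and $X''=X-X'$, so that $X''\in L^\perp$. Near the origin, the joint cumulant function of $(X',X'')$ at $(s,t)$ is $\frac12(\Pi s)^\top\Sigma\,\Pi s+K(t-\Pi t)$, which proves the assertion. \eop

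The case $L=\RR^d$ is the characterization of \cite{hjm}. The next section deals with the opposite case of a bounded $D_X$.

Local solutions have been studied as part of van Dantzig's problem, which asks for all analytic CFs $f$ on $\RR$ such that $1/f(\ii t)$ is again a CF. For each such $f$, the quotient $f(t)/f(\ii t)$ is self-reciprocal. Lukacs \cite{lu68} obtained examples from even entire CFs with only real zeros. Roynette and Yor \cite{ry} gave examples connected with special functions. Konstantopoulos, Patie and Sarkar \cite{kps} constructed a family of entire examples whose zeros need not be real. These works exhibit particular families and closure properties. To our knowledge, the possible summands have not been determined before, even for $d=1$.

Our proofs adapt two old devices. One is the splitting of a Cauchy integral into pieces that are holomorphic on larger sets. The other is to obtain positive definiteness from a large extra factor, as in the study of zero sets of entire CFs; see, e.g., \cite{ko}.

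\section{Summands of local solutions}\label{summ}

For a $d$-variate random vector $Y$, define
\begin{align*}
r(Y)=\sup\{\rho>0:\ &M_Y(t)<\infty\text{ for }\|t\|<\rho,\text{ and }M_Y\text{ has no zero in }Q_\rho\},\\
s(Y)=\sup\{\rho>0:\ &Y\text{ is a summand of a local solution }X\\
&\text{with }M_X(t)<\infty\text{ for }\|t\|<\rho\},
\end{align*}
where $\sup\emptyset=0$. Note that $r(Y)>0$ exactly when $\BE[\exp(\delta\|Y\|)]<\infty$ for some $\delta>0$. By (\ref{complex}), the vector $X$ in the definition of $s(Y)$ satisfies (\ref{volk}) on the whole ball $\|t\|<\rho$.

\begin{thm}\label{main}
\begin{enumerate}
\item[a)] For every $d$ and every $Y$, we have $r(Y)/3\le s(Y)\le r(Y)$. In particular, $Y$ is a summand of a local solution if, and only if, $\BE[\exp(\delta\|Y\|)]<\infty$ for some $\delta>0$.
\item[b)] If $d=1$, or if $Y$ is spherically symmetric, then $s(Y)=r(Y)$.
\item[c)] For every $d\ge2$ there is a $Y$ with $r(Y)=1$ and $s(Y)\le\sqrt{13}/4<1$.
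\end{enumerate}
\end{thm}

The lower bounds come from the following construction, which also prescribes any finite number of the cumulants of orders $6,10,14,\ldots$

\begin{thm}\label{constr}
Let $0<\rho<r(Y)/3$. If $d=1$ or $Y$ is spherically symmetric, assume only $0<\rho<r(Y)$. Let $m\ge2$, and let $T$ be a real polynomial on $\RR^d$ of degree at most $m$, possibly zero, whose monomials have degrees in $\{6,10,14,\ldots\}$. Then, for every sufficiently large $\sigma$, there is an absolutely continuous local solution $X$ such that
\begin{enumerate}
\item[a)] $Y$ is a summand of $X$;
\item[b)] $D_X$ is bounded and contains the ball $\|t\|<\rho$, so that $X$ is not normal;
\item[c)] $K_X(t)=\sigma^2\|t\|^2/2+T(t)+O(\|t\|^{m+1})$ as $t\to0$.
\end{enumerate}
\end{thm}

\begin{rem}\rm
If $Y=\pm1$ with equal probabilities, then $r(Y)=\pi/2$. Hence the classical example $\cos t/\cosh t$ has the longest possible interval among all solutions with this summand. If $Y$ has a Poisson law, then $r(Y)=\infty$. A Poisson summand is therefore compatible with (\ref{volk}) on any bounded interval, although the theorems of Volkmer and Cram\'er exclude it on the whole line.
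\end{rem}

\begin{cor}\label{weights}
Let $S\subset\RR^d$ be bounded and $m\ge2$. There is a symmetric, absolutely continuous, non-normal law that satisfies (\ref{volk}) on $S$ and has the same moments up to order $m$ as the standard normal law.
\end{cor}

\noindent{\sc Proof.}
Apply Theorem \ref{constr} with $Y=0$, $T=0$ and $\rho=1$, and take the law of $X/\sigma$ for large $\sigma$. \eop

The main test of \cite{hjm} rests on the discrepancy $\int(M_X\re\varphi_X-1)^2w$ of the standardized law, with a Gaussian weight $w$, and that paper mentions that other weights could be used. By Corollary \ref{weights}, no weight with bounded support gives a discrepancy that characterizes normality, even if finitely many moment conditions are added. The corollary does not concern the Gaussian weights themselves.

\section{The identity for two distributions}\label{two}

We now keep the assumption that $M_X$ is finite everywhere, but we let the CF belong to a second random vector $X^*$:
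\begin{equation}\label{pair}
\varphi_{X^*}(t)\,M_X(t)=1,\qquad t\in\RR^d.
\end{equation}
For $d=1$, this says that $\varphi_X$ is an entire solution of van Dantzig's problem.

\begin{thm}\label{entire}
For a $d$-variate random vector $Y$, the following are equivalent.
\begin{enumerate}
\item[(i)] $Y$ is a summand of some $X$ with $D_X=\RR^d$ that satisfies (\ref{pair}) for some $X^*$.
\item[(ii)] There are $c,\delta>0$ such that $\log M_Y(t)\le c\,\e^{c\|t\|}$ for all $t\in\RR^d$, and $M_Y(z)\ne0$ whenever $\|\im z\|<\delta$.
\end{enumerate}
\end{thm}

\begin{rem}\rm
Every bounded $Y$ satisfies (ii). Indeed, if $\|Y\|\le\ell$, then $\re M_Y(z)>0$ for $\|\im z\|<\pi/(2\ell)$. Thus the complex zeros of the CF of any compactly supported law on $\RR$ are among the zeros of some entire solution of van Dantzig's problem.
\end{rem}

\section{Conclusion}\label{concl}

We have examined two hypotheses of the characterization in \cite{hjm}: that the MGF is finite everywhere, and that both transforms belong to the same law. Without the first, normality persists in the directions in which the MGF is finite on a whole line, but every law with an exponential moment can occur as a summand. Without the second, every bounded law can occur.

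We have described the summands of solutions, not the solutions themselves, and we have not estimated the least admissible $\sigma$ in Theorem \ref{constr}. For $d\ge2$, the best constant in the lower bound of Theorem \ref{main} a) lies between $1/3$ and $\sqrt{13}/4$. Its value remains open.

\section{Appendix: Technical proofs}\label{app}

Subsection \ref{proofs} derives the theorems from three propositions, which are given in Subsection \ref{aux}.

\subsection{Proofs}\label{proofs}

\noindent{\sc Proof} of Theorem \ref{constr}.
We first solve the functional equation (\ref{complex}) and then show that the solution is an MGF. Choose $\rho<\lambda<\rho'$ and a finite $r\le r(Y)$ with $\rho'<r/3$. In the univariate and spherical cases, require only $\rho'<r$. Put
\[
G(z)=M_Y(z)M_Y(-z),\qquad A(z)=\log G(z)+\log G(\ii z).
\]
The function $\log G$ is holomorphic on $Q_r$, is even, and has real Taylor coefficients. Hence $A$ has real Taylor coefficients, $A(0)=0$, and $A(\ii z)=A(z)$. If $Y$ is spherically symmetric, $A$ is invariant under real orthogonal maps. Proposition \ref{cousin} provides a bounded holomorphic function $N$ on $V_{\rho'}$, real at real points, with $N(z)+N(\ii z)=A(z)$ on $Q_{\rho'}$. In particular, $N(0)=0$.

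Next, choose vectors $a_1,\ldots,a_J$ of length $1/\rho$ such that the convex hull of $\pm a_1,\ldots,\pm a_J$ contains the closed ball of radius $1/\lambda$. A fine enough net of the sphere will do. Let $U=\sum_ja_jL_j$, where the $L_j$ are independent with density $\e^{-|x|}/2$. Then
\[
M_U(t)=\prod_j\bigl(1-(a_j^\top t)^2\bigr)^{-1}\quad\text{on}\quad P=\{t:|a_j^\top t|<1\text{ for all }j\}.
\]
The polytope $P$ contains the ball $\|t\|<\rho$ and lies in the ball $\|t\|\le\lambda$. Each $y\in\RR^d$ can be written as $\sum_jc_ja_j$ with $\sum_j|c_j|\le\lambda\|y\|$. Shifting $(L_j)$ by $(c_j)$ multiplies its density by at most $\exp(\sum_j|c_j|)$. Hence $U$ satisfies condition (\ref{shift}) below.

Near the origin, define
\[
K_0(z)=\log G(z)-N(z)+\sum_j\log\frac{1+(a_j^\top z)^2}{1-(a_j^\top z)^2}.
\]
By the choice of $N$, we have $K_0(\ii z)=-K_0(z)$. Let $p$ be the Taylor polynomial of order $m$ of $(T-K_0)\e^{q^2}$, and put $H=p\,\e^{-q^2}$. Then $H$ is entire and real at real points. Since $q(\ii z)=-q(z)$ and $T(\ii z)=-T(z)$,
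\[
H(\ii z)=-H(z),\qquad K_0(z)+H(z)=T(z)+O(\|z\|^{m+1}).
\]
By inequality (\ref{quartic}) below, $H$ is bounded on $V_{\rho'}$. Therefore
\[
B(z)=\e^{H(z)-N(z)}\prod_j\bigl(1+(a_j^\top z)^2\bigr)
\]
satisfies the assumptions of Proposition \ref{pos} on $V_{\rho'}$. For all large $\sigma$ we obtain an absolutely continuous $W$ with $M_W=B\,M_U\,\e^{\sigma^2q/2}$ on $P$.

Let $X=Y-Y'+W$, where $Y'$ is a copy of $Y$ and the three terms are independent. Then $X$ is absolutely continuous, and a) holds. Near the origin,
\[
K_X=K_0+H+\sigma^2q/2.
\]
This function changes sign under $z\mapsto\ii z$, so $X$ is a local solution, and c) holds. Finally, $M_X=G\,M_W$ is finite on $P$ and tends to infinity at each boundary point of $P$. Hence $D_X=P$, which gives b). \eop

\noindent{\sc Proof} of Theorem \ref{main}.
Suppose that $X$ is a local solution with the law of $Y+Z$, where $Y$ and $Z$ are independent, and that $M_X(t)<\infty$ for $\|t\|<\rho$. Then $M_Y$ and $M_Z$ are finite on this ball, and $M_X=M_YM_Z$ on $V_\rho$. By (\ref{complex}), $M_Y$ has no zero in $Q_\rho$. Thus $s(Y)\le r(Y)$. Together with Theorem \ref{constr}, this proves a) and b).

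For c), it suffices to treat $d=2$. Indeed, we may append zero coordinates to $Y$, and the first two coordinates of a local solution form a local solution.

Apply Proposition \ref{pos} with $U=(L_1,L_2)^\top$, where $L_1,L_2$ are as in the previous proof, with $\lambda=\sqrt2$, and with $B(z)=((2-z_1)^2+z_2^2)/4$ on $V_2$. For some $\sigma$ we obtain a $Y$ with
\[
M_Y(z)=\frac{(2-z_1+\ii z_2)(2-z_1-\ii z_2)}{4(1-z_1^2)(1-z_2^2)}\,\e^{\sigma^2q(z)/2},\qquad|\re z_1|,|\re z_2|<1.
\]
Each zero satisfies $\re z_1\pm\im z_2=2$ and so lies outside $Q_1$. Moreover, $M_Y(t_1,0)\to\infty$ as $t_1\uparrow1$. Hence $r(Y)=1$.

Assume that $Y$ is a summand of a local solution $X$ whose MGF is finite for $\|t\|<\rho$, where $13/16<\rho^2\le1$. Put $F(z)=M_X(z)$ on $V_\rho$ and $F(z)=1/M_X(\ii z)$ on $\ii V_\rho=\{z:\|\im z\|<\rho\}$. By (\ref{complex}), $F$ is a well-defined meromorphic function on $V_\rho\cup\ii V_\rho$. It vanishes on the part of the complex line $z_1-\ii z_2=2$ that lies in $V_\rho$. We shall continue these zeros into $\ii V_\rho$, where $F$ has none.

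Introduce global holomorphic coordinates $(a,u)$ on $\CC^2$ by
\[
z_1=a+u+u^2,\qquad z_2=\ii(a-u+u^2).
\]
The line becomes $a=1-u^2$. Let $a\in[0,1]$, $|u|=1/2$ and $\xi=\re u$. If $\xi\le0$, then $-3/8\le-1/4+\xi+2\xi^2\le-1/4$, and therefore
\begin{align*}
\|\re z\|^2&=\bigl(a-\tfrac14+\xi+2\xi^2\bigr)^2+\bigl(\tfrac14-\xi^2\bigr)(1-2\xi)^2\\
&\le\bigl(\tfrac34+\xi+2\xi^2\bigr)^2+\bigl(\tfrac14-\xi^2\bigr)(1-2\xi)^2\\
&=\tfrac{13}{16}+\tfrac12\xi(1+4\xi)^2\ \le\ \tfrac{13}{16}.
\end{align*}
If $\xi\ge0$, the same computation with $-\xi$ in place of $\xi$ gives $\|\im z\|^2\le13/16$. For $a=0$ and $|u|\le1/2$, we have $\|z\|^2=2|u|^2+2|u|^4\le5/8$. Thus $F$ is meromorphic near the compact set
\[
\bigl([0,1]\times\{|u|=\tfrac12\}\bigr)\cup\bigl(\{0\}\times\{|u|\le\tfrac12\}\bigr).
\]
By Proposition \ref{levi}, it extends meromorphically from a neighborhood of this set to a neighborhood of $[0,1]\times\{|u|\le1/2\}$. Let $\mathcal Z$ be the support of the zero divisor of the extension, which is an analytic set.

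The map $u\mapsto(1-u^2,u)$ sends a connected complex neighborhood of $[-1/2,1/2]$ into the domain of the extension. The value $u=-1/2$ corresponds to $z=(1/2,3\ii/2)\in V_\rho$. So the preimage of $\mathcal Z$ contains a neighborhood of $-1/2$. Being an analytic set, it also contains $u=1/2$, which corresponds to $z=(3/2,\ii/2)\in\ii V_\rho$. Near this point the extension equals $F$, and $1/F$ is holomorphic. Hence the point is not in $\mathcal Z$, a contradiction. \eop

\noindent{\sc Proof} of Theorem \ref{entire}.
Assume (i). Then $\varphi_{X^*}$ is analytic near $0$. A univariate CF that is analytic near $0$ belongs to a law whose MGF is finite near $0$; see \cite[Section 7.1]{lu70}. Applying this to the coordinates of $X^*$, we find $\delta>0$ and $C_0$ with $M_{X^*}(t)\le C_0$ for $\|t\|<\delta$. By the identity theorem,
\[
M_X(z)M_{X^*}(\ii z)=1\quad\text{for }\|\im z\|<\delta.
\]
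So $M_X=M_YM_Z$ has no zero in this tube, and $h=\log(C_0|M_X|)$ is harmonic and nonnegative there. Harnack's inequality gives $h(t')\le Ch(t)$ for real $t,t'$ with $\|t-t'\|\le\delta/2$. By iteration, $\log M_X(t)\le C\e^{C\|t\|}$. Since $\log M_Z(t)\ge t^\top\BE Z$ by Jensen's inequality, (ii) follows.

Now assume (ii), and put $G(z)=M_Y(z)M_Y(-z)$. On the tube $\|\im z\|<\delta$, the function $\log G$ is holomorphic, and its real part is at most $2c\,\e^{c\|\re z\|}$. At real points it is nonnegative. For real $t$ and a real unit vector $v$, apply the Borel--Carath\'eodory inequality to $\zeta\mapsto\log G(t+\zeta v)$ on $|\zeta|<\delta$. This gives
\[
|\log G(t+\ii y)|\le C\e^{c\|t\|},\qquad\|y\|\le\delta/2.
\]
Let $\beta=\max(2/\delta,2c\sqrt d)$, and put $S(z)=\exp\sum_{j=1}^d(\cosh(\beta z_j)-1)$. This is the MGF of a vector with independent coordinates, each of which is $\beta$ times the difference of two independent Poisson variables with mean $1/2$. Since $\cos1>1/2$, we have for $\|y\|\le1/\beta$
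\[
\log|S(t+\ii y)|\ge\tfrac12\sum_j\cosh(\beta t_j)-d\ge\tfrac14\e^{2c\|t\|}-d.
\]
Consequently, $B(z)=1/(G(\ii z)S(\ii z))$ is bounded and holomorphic on $V_{1/\beta}$. It is positive at real points because $G(\ii t)=|\varphi_Y(t)|^2$, and $B(0)=1$.

Let $U$ have independent coordinates with density $1/(2\alpha\cosh(\pi x/(2\alpha)))$, whose CF is $1/\cosh(\alpha t)$. Then (\ref{shift}) holds with $\lambda=\pi\sqrt d/(2\alpha)$. Choose $\alpha$ so that $\lambda<1/\beta$. For large $\sigma$, Proposition \ref{pos}, evaluated at $z=\ii t$, yields an $X^*$ with
\[
\frac1{\varphi_{X^*}(t)}=M_Y(t)\,M_Y(-t)\,S(t)\,\e^{\sigma^2\|t\|^2/2}\prod_{j=1}^d\cosh(\alpha t_j),\qquad t\in\RR^d.
\]
Every factor on the right is an everywhere finite MGF, which proves (i). \eop

\subsection{Auxiliary results}\label{aux}

For $z=x+\ii y\in\CC^d$, we have
\begin{align}
\re\bigl(q(z)^2\bigr)&=(\|x\|^2-\|y\|^2)^2-4(x^\top y)^2\ \ge\ \|z\|^4-8\|x\|^2\|y\|^2\nonumber\\
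&=\tfrac12\|z\|^4-24\|x\|^4+\tfrac12\bigl(\|z\|^2-8\|x\|^2\bigr)^2\nonumber\\
&\ge\tfrac12\|z\|^4-24\|x\|^4.\label{quartic}
\end{align}

\begin{prop}\label{cousin}
Let $A$ be holomorphic on $Q_r$ and real at real points, with $A(0)=0$ and $A(\ii z)=A(z)$. Let $0<\rho<r/3$. Then there is a bounded holomorphic function $N$ on $V_\rho$, real at real points, such that
\[
N(z)+N(\ii z)=A(z),\qquad z\in Q_\rho.
\]
If $d=1$, or if $A$ is invariant under real orthogonal maps, then $\rho<r$ suffices.
\end{prop}

\noindent{\sc Proof.}
Let first $d=1$ and $\rho<\tau<r$. Let $\Gamma$ consist of the two vertical sides of the positively oriented boundary of the square $Q_\tau$, and put
\[
N(z)=\frac1{2\pi\ii}\int_\Gamma\frac{A(\zeta)}{\zeta-z}\dd\zeta.
\]
This function is holomorphic and bounded on $V_\rho$. By the symmetries of $\Gamma$ and $A$, it is even and real at real points. The substitution $\zeta=\ii\eta$ turns $N(\ii z)$ into the same integral over the two horizontal sides. Cauchy's formula gives the assertion.

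Next, let $A$ be orthogonally invariant and $\rho<r$. If $\zeta^2=q(z)$, then $|\re\zeta|\le\|\re z\|$ and $|\im\zeta|\le\|\im z\|$, because $|q(z)|\le\|z\|^2$ and $\re q(z)=\|\re z\|^2-\|\im z\|^2$. The function $A_1(\zeta)=A(\zeta,0,\ldots,0)$ is even. Hence $A_1(\sqrt{q(z)})$ is well defined and holomorphic on $Q_r$. It agrees with $A$ at real points, and thus everywhere. If $N_1$ is the even univariate solution for $A_1$, then $N(z)=N_1(\sqrt{q(z)})$ has the required properties.

In the general case, rescale so that $\rho=1/3$ and $r>1$. Then $Q_r$ contains the closed unit ball of $\CC^d$. On this ball, $A=\sum_{k\ge1}A_k$, where $A_k$ is a real homogeneous polynomial of degree $4k$. Cauchy's estimate on complex lines gives $|A_k(z)|\le C\|z\|^{4k}$ for all $z\in\CC^d$. The entire function
\[
\chi(w)=\frac1{\sqrt\pi}\int_0^\infty\e^{-(s+w)^2}\dd s
\]
satisfies $\chi(w)+\chi(-w)=1$. Moreover, $|\chi(w)|\le\e^{-\re(w^2)}$ if $\re w\ge0$, and hence $|\chi(w)|\le1+\e^{-\re(w^2)}$ if $\re w<0$. Define
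\[
N(z)=\sum_{k\ge1}A_k(z)\,\chi\bigl(-\sqrt k\,q(z)\bigr).
\]
For $z\in V_{1/3}$, inequality (\ref{quartic}) and the bound $s\e^{-s/2}\le2/\e$ give
\[
\|z\|^4\exp\bigl(-\re(q(z)^2)\bigr)\le\frac2\e\,\e^{24/81}=2\e^{-19/27}=:\theta.
\]
Here $\theta<1$, since $19/27>0.7>\log2$. If in addition $\re q(z)>0$, then $\|\im z\|<\|\re z\|<1/3$, so that $\|z\|^4<4/81$. Thus the $k$th term of the series is at most $C(\theta^k+(4/81)^k)$ in modulus throughout $V_{1/3}$. It follows that $N$ is bounded and holomorphic there, and it is real at real points. Finally, $A_k(\ii z)=A_k(z)$ and $q(\ii z)=-q(z)$ give $N(z)+N(\ii z)=\sum_kA_k(z)=A(z)$ on $Q_{1/3}$. \eop

\begin{prop}\label{pos}
Let $0<\lambda<\rho$, and let $U$ be a random vector with
\begin{equation}\label{shift}
\PP(U+y\in\Lambda)\le\e^{\lambda\|y\|}\,\PP(U\in\Lambda)
\end{equation}
for all $y\in\RR^d$ and all Borel sets $\Lambda$. Let $B$ be holomorphic and of at most polynomial growth on $V_\rho$, positive at real points, with $B(0)=1$. Then, for every sufficiently large $\sigma$, there is an absolutely continuous random vector $W$ such that
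\[
M_W(z)=B(z)\,M_U(z)\,\e^{\sigma^2q(z)/2}\quad\text{whenever }M_U(\re z)<\infty.
\]
\end{prop}

\noindent{\sc Proof.}
By (\ref{shift}), $\e^{t^\top y}M_U(t)\le\e^{\lambda\|y\|}M_U(t)$ for all $y$. So $M_U(t)<\infty$ implies $\|t\|\le\lambda$, and the formula makes sense. Fix $\eta\in(\lambda,\rho)$, and let $\sigma\ge1$. The constants below do not depend on $\sigma$. For $c\in\RR^d$ with $\|c\|\le\eta$, put
\[
f(x)=\frac1{(2\pi)^d}\int_{\RR^d}B(c+\ii y)\exp\Bigl(\tfrac12\sigma^2q(c+\ii y)-(c+\ii y)^\top x\Bigr)\dd y.
\]
By Cauchy's theorem, $f$ does not depend on $c$. It is real because $B(\bar z)=\overline{B(z)}$. The choice $c=\eta x/\|x\|$ gives
\begin{equation}\label{tail}
|f(x)|\le C\sigma^{-d}\exp\bigl(\tfrac12\sigma^2\eta^2-\eta\|x\|\bigr).
\end{equation}
Fourier inversion now yields
\begin{equation}\label{laplace}
\int_{\RR^d}\e^{z^\top x}f(x)\dd x=B(z)\,\e^{\sigma^2q(z)/2},\qquad z\in V_\eta.
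\end{equation}
If $\|x\|\le\eta\sigma^2$, we may choose the saddle point $c=x/\sigma^2$. With a standard normal vector $\xi$, this gives
\[
f(x)=(2\pi\sigma^2)^{-d/2}\,\e^{-\|x\|^2/(2\sigma^2)}\;\BE\bigl[B(x/\sigma^2+\ii\xi/\sigma)\bigr].
\]
As $\sigma\to\infty$, $\BE[B(c+\ii\xi/\sigma)]\to B(c)>0$ uniformly for $\|c\|\le\eta$, by uniform continuity on compact sets and dominated convergence. Hence there is a $c_0>0$ such that, for all large $\sigma$,
\begin{equation}\label{bulk}
f(x)\ge c_0\,\sigma^{-d}\,\e^{-\|x\|^2/(2\sigma^2)},\qquad\|x\|\le\eta\sigma^2.
\end{equation}

Outside this ball, $f$ may be negative. We show that its convolution $\nu$ with the law of $U$ is nevertheless a nonnegative measure. Fix a Borel set $\Lambda$, and put $g(x)=\PP(U+x\in\Lambda)$. Then $\nu(\Lambda)=\int fg$, and (\ref{shift}) gives $g(x)\le\e^{\lambda\|x-x'\|}g(x')$ for all $x,x'$. In polar coordinates, it suffices to prove
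\begin{equation}\label{ray}
\int_0^\infty f(sv)\,g(sv)\,s^{d-1}\dd s\ge0
\end{equation}
for every unit vector $v$. Put $s_0=\lambda\sigma^2$, and take $\sigma$ so large that $s_0\ge2$. By (\ref{bulk}), the integrand is nonnegative on $[0,\eta\sigma^2]$, and the interval $[s_0-1,s_0]$ contributes at least
\[
c_0\,\e^{-\lambda}\,\sigma^{-d}\,\e^{-\sigma^2\lambda^2/2}\,g(s_0v).
\]
By (\ref{tail}), the contribution of $(\eta\sigma^2,\infty)$ has modulus at most
\begin{align*}
&C\sigma^{-d}g(s_0v)\int_{\eta\sigma^2}^\infty\exp\bigl(\tfrac12\sigma^2\eta^2-\eta s+\lambda(s-s_0)\bigr)s^{d-1}\dd s\\
&\qquad\le C\sigma^{d-2}\,\e^{-\sigma^2(\eta-\lambda)^2/2}\,\e^{-\sigma^2\lambda^2/2}\,g(s_0v).
\end{align*}
So (\ref{ray}) holds for all $\sigma$ above a threshold that depends neither on $v$ nor on $\Lambda$.

By (\ref{laplace}) at $z=0$, the measure $\nu$ has total mass one. It is absolutely continuous because $f$ is integrable. By (\ref{tail}), (\ref{laplace}) and Fubini's theorem, it has the stated MGF. \eop

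The last result is the extension theorem of Levi \cite{le}; see also \cite[Chapter 1]{siu}.

\begin{prop}\label{levi}
Let $\Omega\subset\CC$ be a domain, let $\Omega_0\subset\Omega$ be a nonempty open disc, and let $0<\delta_1<\delta_2$. Every meromorphic function on
\[
\bigl(\Omega\times\{\delta_1<|u|<\delta_2\}\bigr)\cup\bigl(\Omega_0\times\{|u|<\delta_2\}\bigr)
\]
extends to a meromorphic function on $\Omega\times\{|u|<\delta_2\}$.
\end{prop}

\end{document}
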